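# Competitive event-triggered price broadcasting in sensor networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An event-triggered algorithm should send a message only when one is needed. This paper makes that aim precise for time-varying network utility maximization with a nonnegative constraint matrix. The benchmark is a clairvoyant schedule of price broadcasts, chosen with knowledge of the whole network and its future. Only broadcasts are charged: users respond to prices at once, and each link observes the demand curves of the flows it carries.

We give a local randomized rule whose expected cost (accumulated dual objective plus broadcast cost) is at most $1+\varepsilon$ times the accumulated dual objective of any schedule, plus

$$\alpha=O\big(\varepsilon^{-3}\log(\overline S/\varepsilon)\log(\overline LR/\varepsilon)\big)$$

times that schedule's broadcast cost. Here $\overline L$ bounds the route length, $\overline S$ bounds the ratio of peak demand to capacity, and the schedule's nonzero prices lie in a known range of $R$ octaves. The result holds for all continuous, concave, nondecreasing utilities that vanish at zero, on every input fixed in advance.

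For fixed $\varepsilon$ and $R$, and a wide range of $\overline L$ and $\overline S$, this factor is optimal up to doubly logarithmic terms, even among centralized online algorithms. Every deterministic rule has $\alpha\ge(1-\varepsilon)\overline L$, and a threshold rule nearly attains this dependence on $\overline L$. For logarithmic utilities, a variant bounds the actual utility loss and the time spent in overload, relative to any feasible schedule.

## 1. INTRODUCTION

Rate allocation in a sensor network is a network utility maximization (NUM) problem [2] [3]. Relay nodes announce prices, and sources adjust their rates to those prices. The announcements draw on the same batteries as the data, so their number matters.

Wan and Lemmon [1] let a node broadcast when a local error crosses a threshold. They proved convergence for fixed problem data. Their simulations showed three further effects: the message count grew slowly with the depth and branching of the network, congested nodes broadcast more often than uncongested ones, and the algorithm followed time-varying constraints. These observations raise a question that a convergence theorem does not answer. On a given network, with a given history of capacities and demands, some number of broadcasts is necessary. Can local triggers come close to that number?

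A worst-case bound cannot settle this. A very large network may have only a few bottlenecks, and its data may fluctuate rapidly while the right prices hardly move. We therefore compare an algorithm, input by input, with the best schedule of broadcasts in hindsight.

This paper shows that local triggers can match every such schedule, at the expense of a relative error $\varepsilon$ in the dual objective and a factor of order $\log\overline L\,\log\overline S$ in broadcasts, for fixed $\varepsilon$ and price range. The factor has no other dependence on network size. It also does not depend on the curvature of the utilities, the horizon, or the speed of variation. The input must not react to the algorithm's random choices. Randomization is essential, since every deterministic trigger loses a factor of order $\overline L$ on a single path.

In the algorithm, each link builds its price from small *leases*, which it issues and withdraws at random times. Issuing is controlled by private weights that are never transmitted. The weights react to the traffic, and the traffic reacts to the leases, so rounding takes place inside a feedback loop. The main step of the analysis shows that the leases still represent the weights accurately, provided that their expiry rates depend only on capacities.

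Section 2 states the problem and the benchmark. Section 3 reviews earlier algorithms. Section 4 describes the weight update, and section 5 turns it into event-triggered algorithms. Section 6 gives lower bounds, and section 7 concludes. Proofs are in the appendix.

## 2. PROBLEM FORMULATION

### 2.1 Data gathering

There are $n$ users and $m$ links. A sensor node may play both roles. The problem at time $t\in[0,T]$ is

$$\begin{array}{rl}\text{maximize:}&U(x)=\sum_iU_i(x_i)\\ \text{subject to:}&Ax\le c,\quad 0\le x\le\overline x.\end{array}\tag{1}$$

The entries of $A$ and $c$ are nonnegative. Each $U_i$ is continuous, concave and nondecreasing, with $U_i(0)=0$. The capacity and energy constraints for data gathering in [1] have this form. Utilities $w_i\log x_i$ are treated separately in subsection 5.3.

All of $A,c,\overline x,U_i$ may vary with $t$ in a bounded, piecewise continuous way. We call this history the *input* and usually omit $t$. Let $x^*$ be an optimizer and $U^*$ the optimal value.

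Each column of $A$ has at most $\overline L$ nonzero entries, and $A\overline x\le\overline Sc$ for some $\overline S\ge1$. If no user alone can exceed a capacity, the largest number of active users on a link is a valid $\overline S$.

### 2.2 Prices and broadcasts

Let $p_j\ge0$ be the price last broadcast by link $j$, initially zero. User $i$ sees the route price $q_i=(A^Tp)_i$. It transmits at the smallest rate $x_i\in[0,\overline x_i]$ that maximizes $U_i(x_i)-q_ix_i$. Delivery and response are instantaneous.

Let $b_i(\xi)$ be the right derivative of $U_i$. For $0\le\xi<\overline x_i$, we have $\xi<x_i$ exactly when $b_i(\xi)>q_i$. The dual objective is

$$D(p)=\sum_iV_i(q_i)+c^Tp,\qquad V_i(q)=\int_0^{\overline x_i}(b_i(\xi)-q)_+\,d\xi.\tag{2}$$

We measure the error of $p$ by

$$D(p)-U^*=\sum_i\big[U_i(x_i)-q_ix_i-U_i(x_i^*)+q_ix_i^*\big]+p^T(c-Ax^*).$$

Every term is nonnegative. If each $U_i$ is $\mu_i$-strongly concave, the error is at least $\frac12\sum_i\mu_i(x_i-x_i^*)^2$, so it also controls the rates.

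A broadcast by link $j$ costs $\theta_j>0$. Equal costs count messages, as in [1]. Unequal costs can count the radio transmissions needed to reach a link's users. For a piecewise constant price trajectory, let $\Theta(p)$ be the total cost of its broadcasts.

As in [1], a link observes its own traffic free of charge. Our observation is richer than the aggregate flow used there: the link also sees how that traffic would respond to higher prices. Section 4 specifies this measurement. Users send no separate messages.

### 2.3 The clairvoyant benchmark

Fix $0<P_0\le P_1$, and put $R=1+\lfloor\log_2(P_1/P_0)\rfloor$. A *schedule* $\pi$ is any piecewise constant price trajectory, starting from zero, whose nonzero entries lie in $[P_0,P_1]$. It may depend on the entire input.

An online algorithm knows neither the future input nor $T$. It is **$(\varepsilon,\alpha)$-competitive** on an input if, for every $T$ and every schedule $\pi$,

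$$\mathbb E\left[\int_0^TD(p)\,dt+\Theta(p)\right]\le(1+\varepsilon)\int_0^TD(\pi)\,dt+\alpha\,\Theta(\pi).\tag{3}$$

Throughout, $0<\varepsilon\le1/2$.

## 3. DUAL DECOMPOSITION AND ONLINE ALGORITHMS

Dual decomposition [3] applies projected gradient descent to $D$. Every link broadcasts at every step, and the step size known to be safe is proportional to $1/(\overline L\,\overline S)$.

Event-triggered methods after [1] established convergence, convergence rates and the absence of Zeno behavior in many settings [4] [5] [6]. Savings over periodic updates have been proved under conditions on the local smoothness constants [7]. Costs that add a charge per message to an error appear in networked estimation [8], as do random triggers [9]. We know of no earlier guarantee of the form (3) for distributed NUM.

The closest results are in online algorithms. Yi and Zhang [10] compare message counts with an offline optimum when one observer sees the whole signal. Online set cover [11] and its extension to changing costs [12] use multiplicative updates followed by rounding.

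Bhattacharya, Buchbinder, Levin and Saranurak [13] follow changing packing and covering constraints with competitive $\ell_1$ movement. After rounding, they obtain competitive numbers of changes for several combinatorial problems. For set cover with $n$ elements, each in at most $f$ sets, their factors are $O(\log n\log f)$ with randomization and $O(f\log f)$ without it, at approximation ratios $O(\log n)$ and $O(f)$. For a fixed nonnegative linear system with a nonnegative $k$-sparse solution, [14] finds an approximate solution with $O(k/\varepsilon^3)$ nonzero entries.

We take the shifted multiplicative update and its entropy potential from [12] [13] and from expert tracking [15]. Truncation of large coefficients is a standard device for covering problems.

Two further difficulties arise here. First, a broadcast can change a real price by any amount at the same cost, while the objective must be preserved within $1+\varepsilon$. Second, the algorithms in [11] [12] [13] compute a fractional solution centrally, independently of its rounding. Our links see only the traffic produced by the rounded prices.

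## 4. THE WEIGHT UPDATE

Let $\sigma\in(0,1/20]$ and $M\ge1$ be parameters. A *slot* is a pair $s=(j,a)$ consisting of a link and a denomination

$$a\in\{2^rP_0/M:\ r=0,\dots,R-1\}.$$

Each slot holds an integer $k_s\ge0$ and a private weight $\lambda_s\in[0,H]$, both initially zero. The price of link $j$ is $p_j=\sum_aa\,k_{(j,a)}$. Set

$$H=8M,\qquad\beta=\frac{\sigma M}{\overline LR},\qquad\eta_j=\frac{\sigma}{\theta_j},\qquad\Gamma=4M\log\Big(1+\frac{8\overline LR}{\sigma}\Big).$$

The *cost* and *gain* of slot $s=(j,a)$ are

$$\kappa_s=ac_j,\qquad\gamma_s=\sum_i\int_0^{x_i}\min\{A_{ji}a,\ b_i(\xi)/M\}\,d\xi.\tag{4}$$

The gain involves only flows that cross link $j$, and the information can travel with their data. If $A$ has entries in $\{0,1\}$, aggregate measurements suffice. In that case $\gamma_s=M^{-1}\int_0^{Ma}y_j(z)\,dz$, where $y_j(z)$ is the load when every user responds to $\max\{q_i,z\}$.

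The weights follow

$$\dot\lambda_s=r_s-\eta_j\kappa_s\lambda_s,\qquad r_s=\begin{cases}\eta_j[\lambda_s\gamma_s+\beta(\gamma_s-\kappa_s)_+],&\lambda_s<H,\\ \eta_jH\min\{\gamma_s,\kappa_s\},&\lambda_s=H.\end{cases}\tag{5}$$

Since $\gamma_s\le a(Ax)_j$, the weights of a link that is never overloaded remain zero.

For a nonnegative vector $v$ indexed by slots, define its truncated route price by

$$h_i(v,b)=\sum_{s=(j,a)}v_s\min\{A_{ji}a,\ b/M\}.$$

Note that $h_i(k,b)\le q_i$. The *shortfall* of the broadcast prices relative to the weights is

$$e_i(b)=\mathbf 1\{q_i\le b\}\,\big(h_i(\lambda,b)-q_i-3\sigma b\big)_+.\tag{6}$$

Finally, write

$$C=\sum_s\kappa_s\lambda_s,\qquad\Lambda=\sum_s\frac{\lambda_s(T)}{\eta_j},\qquad\mathcal E=\sum_i\int_0^{\overline x_i}e_i(b_i(\xi))\,d\xi.$$

**LEMMA 4.1.** *However the integers $k_s(t)$ are chosen, the update (5) satisfies, for every schedule $\pi$,*

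$$\Lambda+\int_0^T\Big(\sum_iV_i(q_i)+C\Big)dt\le(1+4\sigma)\int_0^TD(\pi)\,dt+\frac\Gamma\sigma\Theta(\pi)+\int_0^T\mathcal E\,dt.\tag{7}$$

It remains to choose the integers so that they change rarely and leave little shortfall.

## 5. EVENT-TRIGGERED DISTRIBUTED ALGORITHMS

### 5.1 A threshold trigger

The simplest rule keeps $k_s\le\lambda_s\le k_s+2$. When $\lambda_s$ reaches $k_s+2$, increase $k_s$ by one. When $\lambda_s$ falls to $k_s\ge1$, decrease $k_s$ by one. Broadcast the new price after either event.

**THEOREM 5.1.** *Take $\sigma=\varepsilon/10$ and $M=\overline LR/\sigma$. On every input of section 2, the update (5) with the threshold trigger is $(\varepsilon,\alpha)$-competitive with*

$$\alpha=O\big(\varepsilon^{-2}\,\overline LR\log(\overline LR/\varepsilon)\big).$$

*The input may depend on the algorithm's past behavior. Both sides of (3) are then evaluated on the realized input.*

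This covers capacities computed from the remaining battery energy, as in [1].

### 5.2 Random leases

The factor $\overline L$ arises because rounding errors add up along a route. To avoid it, let $k_s$ count random leases that are issued and withdrawn at the two rates appearing in (5).

**ALGORITHM 5.1. Link $j$'s Lease Algorithm**

1. **Initialization:** Set $k_s=\lambda_s=0$ for each slot of the link.
2. **Weight Update:** Measure (4) and integrate (5).
3. **Issue:** With intensity $r_s$, issue a lease in slot $s$, increase $k_s$ by one, and broadcast $p_j$. Give the lease an independent exponential threshold of mean one.
4. **Expiry:** When the integral of $\eta_j\kappa_s$ since a lease was issued reaches its threshold, decrease $k_s$ by one and broadcast $p_j$.

The intensities are bounded, so events do not accumulate. The following is the main result.

**THEOREM 5.2.** *Take $\sigma=\varepsilon/10$ and $M=\sigma^{-2}\log(\overline S/\sigma)$. On every input of section 2 that is fixed in advance, Algorithm 5.1 is $(\varepsilon,\alpha)$-competitive with*

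$$\alpha=O\big(\varepsilon^{-3}\log(\overline S/\varepsilon)\log(\overline LR/\varepsilon)\big).$$

The guarantee can be restated in terms of message counts. Suppose $\mathcal U=\int_0^TU^*dt>0$, and call $\mathcal U^{-1}\int_0^T(D(p)-U^*)\,dt$ the *relative error*.

**COROLLARY 5.3.** *In the setting of Theorem 5.2, suppose some schedule achieves relative error at most $\varepsilon$ with at most $K\ge1$ broadcasts. With all $\theta_j=\varepsilon\mathcal U/(\alpha K)$, Algorithm 5.1 has expected relative error at most $4\varepsilon$ and makes at most $4\alpha K$ broadcasts in expectation.*

To see this, subtract $\mathcal U$ from (3). Two nonnegative terms remain on the left, and the right side is at most $4\varepsilon\mathcal U$.

For example, suppose a fixed problem has an optimal price vector with $K$ nonzero entries, all in $[P_0,P_1]$. Then $4\alpha K$ expected broadcasts suffice for the whole network, although no node is told where the bottlenecks are.

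### 5.3 Logarithmic utilities and overload

Theorem 5.2 bounds the dual error, but it permits overloads. For the utilities used in the simulations of [1], we can control overloads and the actual utility directly.

In this subsection $A$ has entries in $\{0,1\}$, all $\theta_j$ equal $\theta$, and $\eta=\sigma/\theta$. The utilities are $w_i(t)\log x_i$ with $w_i\ge0$, and there are no rate caps. An active user ($w_i>0$) demands $x_i=w_i/q_i$, which is infinite when $q_i=0$. We assume known bounds $0<W_0\le W\le W_1$ on $W=\sum_iw_i$.

A schedule is *feasible* if the rates it induces are always finite and satisfy $Ax\le c$. Its duality gap is then $c^T\pi-W\ge0$.

Put $z_i=\max\{q_i,P_0/M\}$. Let $d_i$ be the smallest element of $\mathcal B=\{2^rP_0/M:r=1,2,\dots\}$ that is at least $2z_i$. Thus $2z_i\le d_i<4z_i$.

**ALGORITHM 5.2. Leases Triggered by Overload**

1. **Decay:** Start from $k=\lambda=0$. Between requests, let $\dot\lambda_s=-\eta\kappa_s\lambda_s$. Leases expire as in Algorithm 5.1.
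2. **Request:** While its load $y_\ell=(Ax)_\ell$ exceeds $c_\ell$, link $\ell$ broadcasts requests with intensity $G$.
3. **Marking:** At a request, each user of $\ell$ marks its data with $z_i$ and its share $\omega_i=x_i/y_\ell$. If $y_\ell=\infty$, the users of $\ell$ with infinite demand take equal shares summing to one. All other shares are zero.
4. **Issue:** Each slot computes
$$g_s=\sum_i\frac{\omega_i}{z_i}\min\{A_{ji}a,\ d_i/M\},\qquad\Delta_s=\min\{(\lambda_s+\beta)g_s,\ H-\lambda_s\}.$$
It adds $\Delta_s$ to its weight and issues an independent Poisson number of leases with mean $\Delta_s$. Changed prices are broadcast.

**THEOREM 5.4.** *Let $0<\zeta\le\varepsilon/4$, and take*

$$\sigma=\frac{\varepsilon}{40},\qquad G=\frac{3\eta W_1}{\zeta},\qquad M=\sigma^{-2}\log\frac{168\,mn\overline LRW_1}{\sigma^3\zeta W_0}.$$

*Let $\mathcal O$ be the set of times at which some link is overloaded. Let $\Theta'$ be the cost of all broadcasts, including requests. For every input of this subsection that is fixed in advance, and every feasible schedule $\pi$,*

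$$\mathbb E\left[\int_{[0,T]\setminus\mathcal O}(U^*-U(x))\,dt+\Theta'\right]\le\int_0^T\big((1+\varepsilon)c^T\pi-W\big)dt+\alpha\Theta(\pi),$$

$$\mathbb E|\mathcal O|\le\frac{\zeta}{W_1}\left(\int_0^Tc^T\pi\,dt+\alpha\Theta(\pi)\right),$$

*where $\alpha=O\big(\varepsilon^{-3}\log\frac{mnRW_1}{\zeta W_0}\log\frac{\overline LR}{\varepsilon}\big)$.*

The overload bound is proportional to $\zeta$, while the message factor grows only as $\log(1/\zeta)$.

## 6. SCALABILITY LIMITS WITH RESPECT TO $\overline L$ AND $\overline S$

The following bounds apply even to a centralized algorithm that sees all current data and may use arbitrary nonnegative prices.

**THEOREM 6.1.** *Suppose an online algorithm is $(\varepsilon,\alpha)$-competitive, for all broadcast costs, on all inputs of section 2 that are fixed in advance and have parameters $\overline L$, $\overline S$ and $P_0=P_1=1$.*

*(a) If the algorithm is deterministic and $\overline S\ge2$, then $\alpha\ge(1-\varepsilon)\overline L$.*

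*(b) If $\overline L\ge2$, $\overline S\ge3$ and $\varepsilon$ is below an absolute constant, then $\alpha=\Omega(\varepsilon^{-1}\log\overline L)$.*

*(c) If $\overline L$ and $\nu=\lfloor\overline S^{1/2}\rfloor$ are sufficiently large and $\log^2\nu\le\overline L\le2^\nu$, then*

$$\alpha=\Omega\left(\frac{\log\overline L\,\log\overline S}{\log\log\overline L+\log\log\overline S}\right).$$

*Parts (a) and (b) already hold on a single path with equal broadcast costs.*

Thus, for small fixed $\varepsilon$, fixed $\overline S\ge3$ and a fixed price range, the best randomized factor has order exactly $\log\overline L$. The best deterministic factor lies between orders $\overline L$ and $\overline L\log\overline L$. Part (b) also shows that the slack $\varepsilon$ in (3) cannot be removed. Part (c) uses a recent theorem of Levin [16].

## 7. CONCLUSION

In the model of section 2, local random triggers compete with every clairvoyant price schedule on every input fixed in advance. Their dependence on route length and peak demand is nearly optimal, and their dependence on route length is exponentially better than that of any deterministic trigger.

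Several questions remain. The exponent of $1/\varepsilon$ in the randomized bound lies between one and three. Leases continue to be renewed in steady state, at a cost included in the $\varepsilon$ term of (3). Inputs that react to the algorithm are covered only by the deterministic theorem, and delays are not treated.

## 8. APPENDIX

### 8.1 The potential and the proof of Lemma 4.1

Fix a schedule $\pi$ and a number $\rho\in[1,2]$. Write $\tilde q=A^T\pi$. If $\pi_j>0$, exactly one denomination satisfies $Ma\le\pi_j<2Ma$. Put $u_{(j,a)}=\rho\pi_j/a$ for that denomination, and put $u_s=0$ in all other slots. Every nonzero $u_s$ lies in $[\rho M,4M]$, and

$$\sum_s\kappa_su_s=\rho c^T\pi,\qquad h_i(\beta\mathbf 1,b)\le\sigma b,\qquad h_i(u,b)\ge\rho\min\{\tilde q_i,b\}.\tag{8}$$

The second relation holds because at most $\overline LR$ slots contribute. For the third, a slot with $u_s>0$ and $A_{ji}a\ge b/M$ contributes at least $\rho b$. If there is no such slot, the sum equals $\rho\tilde q_i$.

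Define

$$\phi_s=\lambda_s+u_s\log\frac{H+\beta}{\lambda_s+\beta},\qquad\Phi=\sum_s\frac{\phi_s}{\eta_j}.$$

Initially $\Phi=0$, and $\Phi(T)\ge\Lambda$. The logarithm lies between zero and $\log(1+H/\beta)$. A change in $\pi_j$ increases at most one $u_s$, by at most $4M$. The changes of $\pi$ therefore increase $\Phi$ by at most $\Gamma\Theta(\pi)/\sigma$ in total.

Between these changes, we claim that almost everywhere

$$\dot\phi_s/\eta_j\le(\lambda_s-u_s)(\gamma_s-\kappa_s)+\beta\gamma_s.\tag{9}$$

If $\lambda_s=H$ and $\gamma_s\ge\kappa_s$, the left side is zero and the right side is nonnegative. In every other case, (5) gives

$$(\lambda_s+\beta)(\gamma_s-\kappa_s)\le\dot\lambda_s/\eta_j\le\lambda_s(\gamma_s-\kappa_s)+\beta\gamma_s.$$

Substituting these bounds in $\dot\phi_s=\dot\lambda_s-u_s\dot\lambda_s/(\lambda_s+\beta)$ proves (9).

By (4), $\sum_sv_s\gamma_s=\sum_i\int_0^{x_i}h_i(v,b_i(\xi))\,d\xi$ for every $v\ge0$. Sum (9) over the slots and use (8). Writing $b=b_i(\xi)$, we obtain

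$$\dot\Phi\le\sum_i\int_0^{x_i}\big[h_i(\lambda,b)+\sigma b-\rho\min\{\tilde q_i,b\}\big]d\xi-C+\rho c^T\pi.$$

Choose $\rho=1+4\sigma$. Since $q_i<b$ on the range of integration, (6) bounds the integrand by

$$q_i+4\sigma b+e_i(b)-\rho\big(b-(b-\tilde q_i)_+\big)=-(b-q_i)+\rho(b-\tilde q_i)_++e_i(b).$$

The first term integrates to $-V_i(q_i)$. The other two are nonnegative, so their integrals may be extended to $[0,\overline x_i]$. Hence

$$\dot\Phi\le-\sum_iV_i(q_i)-C+\rho D(\pi)+\mathcal E.$$

Integrating, and adding the jumps caused by $\pi$, gives (7). □

### 8.2 Proof of Theorem 5.1

After each event $\lambda_s=k_s+1$. The weight must therefore move by at least one before the next event, and the same is true before the first. The number of events in slot $s$ is at most the total variation of $\lambda_s$, which is at most

$$\int_0^T(r_s+\eta_j\kappa_s\lambda_s)\,dt=\lambda_s(T)+2\eta_j\int_0^T\kappa_s\lambda_s\,dt.$$

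Together with $k_s\le\lambda_s$, this gives

$$\Theta(p)\le\sigma\Lambda+2\sigma\int_0^TC\,dt,\qquad c^Tp\le C.\tag{10}$$

Consequently $\int D(p)\,dt+\Theta(p)$ is at most $1+2\sigma$ times the left side of (7).

Since $\lambda_s\le k_s+2$, we also have

$$h_i(\lambda,b)\le q_i+2\overline LRb/M=q_i+2\sigma b.$$

Thus $\mathcal E=0$. As $(1+2\sigma)(1+4\sigma)\le1+\varepsilon$, inequality (3) holds with $\alpha=2\Gamma/\sigma$. Every step holds along each realized trajectory. □

### 8.3 Proof of Theorem 5.2

The next lemma handles the feedback between leases and weights.

**LEMMA 8.1.** *Suppose the input is fixed in advance. Under Algorithm 5.1 or 5.2, both inequalities in (10) hold in expectation. Moreover, for fixed $t$, $i$ and $b>0$,*

$$\mathbb E\,e_i(b)\le\frac{2b}{\sigma M}\exp(-\sigma^2M).\tag{11}$$

*Proof.* Fix $t$. Let $I_s(v)$ be the total weight added to slot $s$ up to time $v$, through $r_s$ or through the jumps $\Delta_s$. For $v\le t$, put

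$$\chi_s(v)=\exp\Big(-\eta_j\int_v^t\kappa_s(v')\,dv'\Big),\qquad\hat\lambda_s(v)=\int_{[0,v]}\chi_s\,dI_s.$$

Solving the linear decay equation gives $\hat\lambda_s(t)=\lambda_s(t)$.

Reveal each lease's exponential threshold when the lease is issued. Because the capacities are fixed in advance, this determines at once whether the lease will be alive at time $t$. For a lease issued at time $v$, the conditional probability of survival is $\chi_s(v)$. Let $\hat k_s(v)$ count the leases issued by time $v$ that will be alive at $t$. This process is adapted, and $\hat k_s(t)=k_s(t)$.

For constants $f_s\ge0$, consider

$$Z(v)=\exp\sum_s\Big[(1-e^{-f_s})\hat\lambda_s(v)-f_s\hat k_s(v)\Big].$$

Under Algorithm 5.1, the counting processes $\hat k_s$ have continuous compensators $\hat\lambda_s$ and no common jumps. Therefore

$$dZ=-Z(v-)\sum_s(1-e^{-f_s})(d\hat k_s-d\hat\lambda_s),$$

and $Z$ is a nonnegative local martingale [17].

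Under Algorithm 5.2, condition on the past and on a request. The increments of the $\hat k_s$ are then independent Poisson variables whose means are the increments of the $\hat\lambda_s$. So $Z$ is a nonnegative martingale along the sequence of requests.

In both cases,

$$\mathbb E\,k_s(t)=\mathbb E\,\lambda_s(t),\qquad\mathbb E\,Z(t)\le1.\tag{12}$$

The first identity gives $\mathbb E\,c^Tp=\mathbb E\,C$. The expected number of leases issued in slot $s$ is

$$\mathbb E\,I_s(T)=\mathbb E\Big[\lambda_s(T)+\eta_j\int_0^T\kappa_s\lambda_s\,dt\Big].$$

Issues and expiries together number twice the issues minus $k_s(T)$. This proves (10) in expectation.

Now take $f_s=(\sigma M/b)\min\{A_{ji}a,b/M\}$, with $A$ evaluated at time $t$. Then $f_s\le\sigma$, so $1-e^{-f_s}\ge(1-\sigma/2)f_s$. Put

$$Y=(1-\sigma/2)h_i(\lambda,b)-q_i.$$

Since $h_i(k,b)\le q_i$, (12) implies $\mathbb E\exp(\sigma MY/b)\le1$. When $q_i\le b$,

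$$h_i(\lambda,b)\le(1+\sigma)(q_i+Y)\le q_i+3\sigma b+2(Y-\sigma b)_+.$$

Using $z_+\le e^z$, we conclude that

$$e_i(b)\le2(Y-\sigma b)_+\le\frac{2b}{\sigma M}\exp\Big(\frac{\sigma MY}{b}-\sigma^2M\Big).$$

Taking expectations proves (11). □

With the parameters of Theorem 5.2, we have $\sigma M\ge2$ and $\exp(-\sigma^2M)=\sigma/\overline S$. The vector $\overline x/\overline S$ is feasible in (1). Concavity and $U_i(0)=0$ therefore give $\sum_iU_i(\overline x_i)\le\overline SU^*$. By (11),

$$\mathbb E\,\mathcal E\le\frac{\sigma}{\overline S}\sum_iU_i(\overline x_i)\le\sigma U^*\le\sigma D(\pi).$$

Taking expectations in (7) and using (10), we obtain

$$\mathbb E\Big[\int_0^TD(p)\,dt+\Theta(p)\Big]\le(1+2\sigma)\Big[(1+5\sigma)\int_0^TD(\pi)\,dt+\frac\Gamma\sigma\Theta(\pi)\Big].$$

Since $(1+2\sigma)(1+5\sigma)\le1+\varepsilon$, inequality (3) holds with $\alpha=2\Gamma/\sigma$. □

### 8.4 Proof of Theorem 5.4

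We use the potential of subsection 8.1, leaving $\rho\in[1,2]$ free. Between requests, $\dot\phi_s\le-\eta\kappa_s(\lambda_s-u_s)$, so

$$\dot\Phi\le-C+\rho c^T\pi.\tag{13}$$

*One request.* We have $g_s\le4/M\le2\sigma$. Put $g'_s=\Delta_s/(\lambda_s+\beta)\le g_s$. The change in $\phi_s$ is

$$(\lambda_s+\beta)g'_s-u_s\log(1+g'_s)\le g'_s\big[\lambda_s+\beta-(1-\sigma)u_s\big].$$

If $g'_s<g_s$, then $(\lambda_s+\beta)(1+g_s)>H$. This implies $\lambda_s+\beta>H/2\ge u_s$, so the bracket is positive. We may therefore replace $g'_s$ by $g_s$ in all cases. Summing and using (8) gives

$$\eta\,\Delta\Phi\le\sum_i\frac{\omega_i}{z_i}\Big[h_i(\lambda,d_i)+\sigma d_i-(1-\sigma)\rho\min\{\tilde q_i,d_i\}\Big].\tag{14}$$

Feasibility of $\pi$ implies

$$\sum_i\omega_i\min\{\tilde q_i/z_i,\ 2\}\ge1.\tag{15}$$

If $y_\ell=\infty$, this holds because every user with $\omega_i>0$ has $\tilde q_i\ge P_0\ge z_i$. Otherwise $z_i=q_i$ for these users, and

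$$\sum_i\omega_i\frac{q_i}{\tilde q_i}=\frac1{y_\ell}\sum_{i:\,\omega_i>0}\frac{w_i}{\tilde q_i}\le\frac{c_\ell}{y_\ell}<1.$$

Then (15) follows from $\min\{v,2\}\ge2-1/v$ for $v>0$.

Put $F=4\sum_i\sum_{b\in\mathcal B}e_i(b)/b$. Since $q_i\le z_i$ and $2z_i\le d_i<4z_i$, relations (6), (14) and (15) yield

$$\eta\,\Delta\Phi\le1+16\sigma-(1-\sigma)\rho+F,\tag{16}$$

where $F$ is evaluated just before the request.

*The shortfall.* The denominations sum to at most $2P_1/M$, so $h_i(\lambda,b)\le16\overline LP_1$. Hence $e_i(b)=0$ unless $b<6\overline LP_1/\sigma$. The number of such $b\in\mathcal B$ is at most

$$R+\log_2(6\overline LM/\sigma)\le7\overline LRM/\sigma.$$

By (11), at each fixed time,

$$\mathbb EF\le56\,n\overline LR\,\sigma^{-2}\exp(-\sigma^2M).$$

Requests have total intensity at most $mG$. By the choices of $M$ and $G$, the expected sum of $F$ over all requests is at most $\sigma\eta W_0T$.

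*Summation.* Let $Q$ be the number of requests. Put $B=\int_0^Tc^T\pi\,dt\ge W_0T$ and $X=B+\Gamma\Theta(\pi)/\sigma$. From (13) and (16),

$$\mathbb E\Big[\Lambda+\int_0^TC\,dt\Big]+\big((1-\sigma)\rho-1-16\sigma\big)\frac{\mathbb EQ}{\eta}\le(\rho+\sigma)B+\frac\Gamma\sigma\Theta(\pi).$$

Recall that $\sigma\le1/80$. Taking first $\rho=1+18\sigma$ and then $\rho=2$ gives

$$\mathbb E\Big[\Lambda+\int_0^TC\,dt\Big]\le X+19\sigma B\le2X,\qquad\mathbb EQ\le3\eta X.$$

By Lemma 8.1, $\mathbb E\Theta'\le4\sigma X+\theta\,\mathbb EQ\le7\sigma X$. Also $G\,\mathbb E|\mathcal O|\le\mathbb EQ$, so $W_1\mathbb E|\mathcal O|\le\zeta X$.

Outside $\mathcal O$ the rates are feasible, and weak duality gives $U^*-U(x)\le c^Tp-W$. On $\mathcal O$ we have $c^Tp-W\ge-W_1$. The expectation in the theorem's first inequality is therefore at most

$$X+19\sigma B-\int_0^TW\,dt+(\zeta+7\sigma)X.$$

Since $26\sigma+\zeta\le\varepsilon$, both claims hold with $\alpha=2\Gamma/\sigma$. □

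### 8.5 Proof of Theorem 6.1

For parts (a) and (b), one user with $U(x)=x$ crosses $\overline L$ links, each with broadcast cost $\theta$. Capacities lie in $\{1,2\}$. Thus

$$D(p)=\overline x(1-q)_++c^Tp,\qquad q=\sum_jp_j,$$

and $D(p)\ge1$ whenever $\overline x\ge1$.

**(a)** Take $\overline x=2$ and $T=\theta\overline L$, and start with all capacities equal to one. Fix $\tau>0$. At each multiple of $\tau$, raise to two the capacity of every link that has broadcast before that time. Stop doing so if all links have broadcast. The algorithm is deterministic, so this defines an input that can be fixed in advance.

Some link keeps capacity one throughout. Setting its price to one gives a schedule with one broadcast and $D(\pi)=1$.

If all links broadcast, the algorithm pays at least $T+\theta\overline L=2T$. Otherwise, outside at most $\overline L$ intervals of length $\tau$, all its priced links have capacity two, and $D(p)\ge2$. In either case, (3) gives

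$$2T-\overline L\tau\le(1+\varepsilon)T+\alpha\theta.$$

Letting $\tau\to0$ proves the claim.

**(b)** We adapt the usual lower bound for prediction with expert advice [18]. Take $\overline x=3$ and $K$ periods of length $\theta/2$. In each period, draw all capacities independently and uniformly from $\{1,2\}$.

Let $p$ be the price vector just before a period. It is independent of the new capacities. A period containing a broadcast costs at least $3\theta/2$, so every period costs at least $(\theta/2)\min\{3,D(p)\}$.

For $p'=p/\max\{1,q\}$, we have $D(p')\le\min\{3,D(p)\}$ and $\mathbb ED(p')\ge3/2$. The algorithm's expected cost is therefore at least $(\theta/2)(3K/2)$.

Compare this with the schedule that sets price one on the link of least total capacity. We use the standard estimate that the expected maximum of $\overline L\ge2$ independent sums of $K\ge\log\overline L$ random signs is $\Omega(\sqrt{K\log\overline L})$. It shows that the least total capacity has expectation at most $3K/2-c_0\sqrt{K\log\overline L}$, for an absolute constant $c_0>0$. Averaging (3) over the inputs gives

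$$2\alpha\ge c_0\sqrt{K\log\overline L}-\tfrac32\varepsilon K.$$

For sufficiently small $\varepsilon$, the choice $K=\lceil c_0^2\log\overline L/(9\varepsilon^2)\rceil$ proves the claim.

**(c)** In online set cover, elements arrive one at a time. Each must be covered on arrival by irrevocably purchased sets. Levin [16] proves that, with $m$ sets and $\nu$ elements, every randomized algorithm has competitive ratio

$$\Omega\left(\frac{\log m\log\nu}{\log\log m+\log\log\nu}\right)$$

for all sufficiently large $m$ and $\nu$ with $\log^2\nu\le m\le2^\nu$. We build a set cover algorithm with ratio $\alpha+2$ for $m=\overline L$.

Represent each set by a link of capacity one, whose broadcast cost is the cost of the set. When an element $e$ arrives, let $\theta(e)$ be the cost of the cheapest set containing it. For a time $\theta(e)/\nu^2$, activate a single user with $U(x)=x$ and $\overline x=\nu^2\le\overline S$. Its route consists of the sets containing $e$.

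Simulate the given algorithm over this interval, and buy every set whose link has broadcast. If $e$ remains uncovered, buy its cheapest set. In that case the user's route price was zero throughout the interval, so the algorithm accumulated a dual objective of at least $\theta(e)$. The cover therefore costs at most $\int D(p)\,dt+\Theta(p)$.

An optimal cover, of cost $\mathrm{OPT}$, has at most $\nu$ sets. Pricing them at one gives a schedule with $\Theta(\pi)=\mathrm{OPT}$ and $D(\pi)\le\nu$. Since $\theta(e)\le\mathrm{OPT}$ for every $e$,

$$\int_0^TD(\pi)\,dt\le\sum_e\theta(e)/\nu\le\mathrm{OPT}.$$

By (3), the expected cost of the cover is at most $(\alpha+2)\mathrm{OPT}$. Levin's theorem completes the proof. □
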